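# Optimal Rates for Learning a Signal Set from a Few Bits Per Signal

Claude

*Autonomous unpublished manuscript*

## Abstract

Self-supervised reconstruction methods learn which signals are plausible without ever seeing one. In the one-bit version of this problem, signals from an unknown $k$-dimensional subset of the sphere in $\mathbb R^n$ are recorded only through the signs of $m$ linear measurements, each signal by one of $G$ known operators. Tachella and Jacques showed that the set can be identified to error $\tilde O((k+n/G)/m)$, and that error $\Omega(n/(mG))$ is unavoidable. These bounds separate once $G$ exceeds $n/k$. They leave open whether many operators can make up for few bits.

We determine the minimax error up to logarithmic factors, for all $m$ and $G$, provided $n\gtrsim k\log m$. The term $k/m$ is necessary for every design and every estimator until $G$ reaches about $n(m/k)^k$. Beyond that point the error falls polynomially in $G$. It tends to zero with $k+2$ bits per signal, while $k+1$ bits do not suffice even for subspaces. With $2k+1$ bits, the optimal error is $\tilde\Theta((n/G)^{1/(4k)})$.

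## 1 Introduction

Reconstructing a signal from incomplete measurements requires a model of the plausible signals. In many applications there are no clean examples from which to learn this model. A single-photon camera records only whether each detector fired, and a recommender system records only whether a user liked an item. One record says little about the signal behind it, but many records may say a great deal about the set from which the signals come.

Tachella and Jacques [TJ23] formalized this task as follows. The signals form a set $X$ of dimension $k$ in the unit sphere of $\mathbb R^n$. There are $G$ operators $A_1,\dots,A_G\in\mathbb R^{m\times n}$, and the learner sees the set of patterns $\operatorname{sign}(A_gX)$ for each $g$. It is not told which patterns of different operators come from the same signal. The objective is:

> **Model identification:** Given the pattern sets $\operatorname{sign}(A_1X),\dots,\operatorname{sign}(A_GX)$, output a set within Hausdorff distance $\delta$ of $X$.

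**Trading bits for operators.** With Gaussian operators, [TJ23] achieve $\delta=\tilde O((k+n/G)/m)$, and they prove a lower bound of order $n/(mG)$. For $G\ge n/k$ the upper bound stalls at $k/m$, which is also the accuracy with which a single signal can be recovered when $X$ is known. The lower bound keeps decreasing. This leaves a qualitative question:

> *Can the signal set be learned more accurately than any one of its signals can be recovered?*

It also leaves a quantitative one:

> *What is the smallest error achievable with $G$ operators and $m$ bits per signal?*

We answer the first question affirmatively and the second up to logarithmic factors. Neither of the known bounds is the correct rate in general.

### 1.1 Our Results and Techniques

We consider sets that can be covered by $(R/\varepsilon)^k$ balls of radius $\varepsilon$, for every $\varepsilon\le1$. Let $\delta^*$ be the smallest error that some random choice of operators and some estimator can guarantee for every such set (Definition 3.3). Define

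$$
\Gamma=\max\{1,G/n\},\qquad s_d=\frac dm\,\Gamma^{-1/d},\qquad \Phi=\min_{k<d<m}R^{k/d}s_d^{\,1-k/d},\tag{1}
$$

where $d$ ranges over integers, and

$$
\Delta=\min\Big\{1,\ \frac n{mG}+\Phi\Big\},\qquad L=\log(nmR)+\frac{\log G}k.\tag{2}
$$

**Theorem 1.1** (see Theorems 4.1 and 5.1). *There are absolute constants $c,C>0$ such that, whenever $m\ge k+2$ and $n\ge Ck\log(mR)$,*
$$c\,\Delta/L^3\ \le\ \delta^*\ \le\ C\,L^3\Delta .$$

**A long plateau.** The term $k/m$ persists even with exponentially many operators.

**Corollary 1.2** (by Lemma 3.4). *Under the assumptions of Theorem 1.1, if $G\le n(mR/k)^k$, then up to factors polylogarithmic in $nmR$,*
$$\delta^*\asymp\min\Big\{1,\frac{k+n/G}m\Big\}.$$

The exponent $k$ in this threshold is sharp. Fix $k$ and $R$, let $m\to\infty$, and take $G=nm^{\alpha k}$. Then (1) gives
$$\Phi=m^{-f(\alpha)+o(1)},\qquad f(\alpha)=\sup_{d>k}\,(1-k/d)(1+\alpha k/d).$$
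We have $f(\alpha)=1$ for $\alpha\le1$ and $f(\alpha)>1$ for $\alpha>1$.

**Learning with the fewest bits.** Past the plateau, the error vanishes even if $m$ stays fixed. The next corollary follows by maximizing the exponent $(d-k)/d^2$ of $1/\Gamma$ in (1).

**Corollary 1.3.** *Under the assumptions of Theorem 1.1, if $R=O(1)$, $m=O(k)$ and $G\ge n$, then*
$$
\delta^*=\tilde\Theta\big((n/G)^{\vartheta}\big),\qquad
\vartheta=\begin{cases}\dfrac{m-k-1}{(m-1)^2},&k+2\le m\le 2k+1,\\[2mm] \dfrac1{4k},&m\ge2k+1.\end{cases}
$$

With $k+1$ bits, no number of operators suffices (Proposition 3.5). Gaussian operators also drive the error to zero with $k+2$ bits, but in high dimension they can be very slow (Proposition 6.1).

**The upper bound.** We project to a random space of dimension $d+1$ and let a group of operators share the work of tiling it with cells of width about $s_d$. A cell whose pattern never occurs certifies that none of its points is a signal. The projection can move a point at distance $\delta$ from $X$ much closer to $X$, and this accounts for the exponent $1-k/d$. A larger $d$ distorts less but makes the tiling more expensive. About $n$ projections eliminate all distant points at once.

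**The lower bound.** We hide one signal in a small cloud of random $k$-dimensional flats. An operator reveals something about this signal only if its cell misses every flat, and this forces the cell to be thin in more than $k$ directions. We show that such cells are rare in *every* arrangement of $m$ hyperplanes. The number of thin directions plays the role of $d$ in (1), which is why the two bounds meet.

**Scope.** As in [TJ23], the operators are chosen without knowledge of $X$, and the learner sees which patterns occur but not their frequencies. We do not study running time or the number of signals needed to observe all the patterns. We also do not determine the exact rate of Gaussian operators beyond the plateau.

### 1.2 Related Work

The closest work is [TJ23], whose bounds are, to our knowledge, the best available for this problem. We improve on them in two ways: (1) our lower bound depends on $k$, applies to every estimator, and matches their upper bound throughout the plateau, and (2) our upper bound tends to zero for fixed $m$. We use their upper bound when $G=\tilde O(n)$.

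**Learning from incomplete measurements.** Without quantization, generic operators identify $X$ exactly when $m>k+n/G$ [TCD23]. Saturated measurements are studied in [SJAT26], and [TD26] surveys the area.

**One-bit sensing.** Recovery of a signal from a *known* set is studied in [JLBB13, OR15]. One-bit matrix completion [DPBW14] learns a linear model from binary data under a noise model. Our sets are unknown and need not be linear.

**Techniques from earlier work.** Eliminating candidates through rare, minimum-size certificates of non-realizability is a technique used in [ABB+24] for metalearning halfspaces. Our upper bound has this form, with a different certificate. Lemma 4.3 is a quantitative version of a covering argument for random projections [SYC91, HK99], and the exponent $1-k/d$ also appears in the pointwise regularity of inverse projections [BGS23]. In the lower bound, we measure the shape of a cell by the Hessian of its logarithmic barrier, as in interior-point methods.

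## 2 Preliminaries

### 2.1 Notation

We write $\mathbb S$ for the unit sphere in $\mathbb R^n$, where $n\ge2$. The Euclidean norm is $|\cdot|$, and $|\cdot|_p$ is the $\ell_p$ norm. We set $\operatorname{sign}(t)=+1$ for $t\ge0$ and $-1$ otherwise. Signs and inequalities apply to vectors entrywise.

The covering number $\mathcal N(X,\varepsilon)$ is the least number of closed $\varepsilon$-balls that cover $X$. The standard Gaussian measure is $\gamma$, and logarithms are natural. The letters $c,C$ denote positive absolute constants that may change between lines, while numbered constants are fixed. The notation $\tilde O,\tilde\Theta$ hides powers of $L$.

### 2.2 Background

**Nets.** Any subset of a $j$-dimensional ball of radius $a$ contains an $\varepsilon$-net of itself of size at most $(1+2a/\varepsilon)^j$.

**Gaussian measure.** We use three standard inequalities.

**Fact 2.1.** *Let $g$ be a standard Gaussian vector in $\mathbb R^j$, and let $K$ be a Borel set.*

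1. *For $u\ge0$, $\Pr[|g|>\sqrt j+u]\le e^{-u^2/2}$.*
2. *If $K=-K$, then $\gamma(K+h)\ge e^{-|h|^2/2}\gamma(K)$ for every $h$.*
3. *[Mau91] $\mathbb E\exp(\operatorname{dist}(g,K)^2/4)\le1/\gamma(K)$.*

**Entropy.** For a discrete variable $S$ and any conditional distribution $q$, we have $H(S\mid O)\le\mathbb E\log(1/q(S\mid O))$. We also use the following form of Fano's inequality.

**Fact 2.2.** *Let $\xi,O,S$ be random variables, with $S$ discrete. Let $E(\omega,s)$ be sets such that $\Pr[\xi\in E(\omega,s)\mid O=\omega]\le p<1$ for all fixed $\omega,s$. Then*
$$\Pr[\xi\in E(O,S)]\le\frac{H(S\mid O)+\log2}{\log(1/p)}.$$

## 3 The Identification Model

### 3.1 Signal Sets, Designs and Error

**Definition 3.1.** For an integer $k\ge1$ and a real $R\ge1$, the class $\mathfrak X(k,R)$ consists of the nonempty closed sets $X\subseteq\mathbb S$ with $\mathcal N(X,\varepsilon)\le(R/\varepsilon)^k$ for all $\varepsilon\in(0,1]$.

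The covering condition of [TJ23] is $\mathcal N(X,\varepsilon)\le\varepsilon^{-k}$ for $\varepsilon<\varepsilon_0$. It holds for every set in $\mathfrak X(k,1)$, and it implies our condition with $R=2/\varepsilon_0$.

**Definition 3.2** (Identification error [TJ23]). Given operators $A_1,\dots,A_G\in\mathbb R^{m\times n}$, the *inferred set* is
$$\hat X=\{v\in\mathbb S:\ \operatorname{sign}(A_gv)\in\operatorname{sign}(A_gX)\text{ for all }g\}.$$
Its *identification error* is $\operatorname{err}(X)=\sup_{v\in\hat X}\operatorname{dist}(v,X)$.

Since $X\subseteq\hat X$, this error is the Hausdorff distance between $X$ and the closure of $\hat X$. Our lower bound allows other estimators too.

**Definition 3.3** (Minimax error). A *design* is a distribution over tuples $(A_1,\dots,A_G)$. An *estimator* maps the operators and their pattern sets to a nonempty closed subset of $\mathbb S$, possibly at random. We define $\delta^*$ as the infimum of all $\delta$ for which some design and estimator have the following property: for every $X\in\mathfrak X(k,R)$, with probability at least $1/2$, the output is within Hausdorff distance $\delta$ of $X$.

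### 3.2 Basic Bounds

The next two statements are proved in Appendix A. We write $\varphi=\min\{1,\Phi\}$.

**Lemma 3.4.** *Let $m\ge k+2$.*

1. *We have $\Phi\ge(k/m)\Gamma^{-1/(k+1)}$ and $R/\varphi\le e^L$.*
2. *For every integer $d$ with $k\log(mR)\le d<m$, we have $\Phi\le e(d/m)\Gamma^{-(d-k)/d^2}$.*
3. *We have $m\varphi\le6kL$.*
4. *If $\Gamma\le(mR/k)^k$, then $\Phi\ge k/m$.*

**Proposition 3.5.** *If $m\le k+1$, $R\ge12$ and $n\ge3(k+1)$, then $\delta^*\ge1/2$ for every $G$.*

We also need the known upper bound.

**Theorem 3.6** ([TJ23, Theorem 7]). *Suppose $X\subseteq\mathbb S$ has box-counting dimension less than $k'$, and $\mathcal N(X,\varepsilon)\le\varepsilon^{-k'}$ for all $\varepsilon<\varepsilon_0$, where $\varepsilon_0\in(0,1/2)$. Let the operators have i.i.d. standard Gaussian entries. If $0<\delta\le\min\{18\sqrt n\,\varepsilon_0,1\}$, $0<p<1$, and*
$$m\ge\frac4\delta\Big[\Big(k'+\frac nG\Big)\log\frac{54\sqrt n}\delta+\frac1G\log\frac1p\Big],$$
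*then $\operatorname{err}(X)\le\delta$ with probability at least $1-p$.*

## 4 Upper Bounds via Tiled Projections

**Theorem 4.1.** *For all $m\ge k+2$ and $G\ge1$, there is a design such that, for every $X\in\mathfrak X(k,R)$, we have $\operatorname{err}(X)\le CL^3\Delta$ with probability at least $1-e^{-n}$.*

We first prove two lemmas. Fix an integer $d$ with $k<d<m$, and index the coordinates of $\mathbb R^{d+1}$ by $0,\dots,d$. Set
$$W=3+\sqrt{2\log d},\qquad Y=\{y\in\mathbb R^{d+1}:1\le y_0\le2,\ |y|_\infty\le W\}.$$
Let $q=\max\{1,\lfloor m/(2d)\rfloor\}$, so that $q\ge m/(4d)$.

### 4.1 Tiling a Projection

**Lemma 4.2.** *Let $J\ge1$ be an integer and $s=2W/(qJ)$. There are $J^d$ matrices in $\mathbb R^{m\times(d+1)}$ such that, for each $y\in Y$, one of them, $Q$, has the following property. Whenever $\operatorname{sign}(Qz)=\operatorname{sign}(Qy)$, there is $\lambda\ge0$ with $|z-\lambda y|_1\le4ds\lambda$.*

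*Proof.* Divide $[-W,W]^d$ into $J^d$ blocks, each made of $q^d$ cubes of side $s$. We build one matrix per block, padding with zero rows as needed. For $y\in Y$, we use a block containing $(y_1/y_0,\dots,y_d/y_0)$, and we take $\lambda=z_0/y_0$.

Suppose $m\ge2d$. For each coordinate $j$ and each of the block's $q$ intervals $[b,b+s]$ in that coordinate, include the linear forms $z_j-bz_0$ and $(b+s)z_0-z_j$. This uses $2qd\le m$ rows. For an interval containing $y_j/y_0$, both forms are nonnegative at $y$, hence at $z$. Therefore $z_0\ge0$ and $|z_j-\lambda y_j|\le sz_0\le2s\lambda$.

Suppose $d<m<2d$, so that each block is a single cube $b+[0,s]^d$. Use the $d+1$ forms
$$z_j-b_jz_0\quad(1\le j\le d),\qquad dsz_0-\sum_{j=1}^d(z_j-b_jz_0).\tag{3}$$
They are nonnegative at $y$, hence at $z$. So $z_0\ge0$ and $\sum_j|z_j-b_jz_0|\le dsz_0$. Also $\sum_j|\lambda y_j-b_jz_0|\le dsz_0$. Thus $|z-\lambda y|_1\le2dsz_0\le4ds\lambda$. ∎

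### 4.2 Separating a Point from the Signal Set

Call $P\in\mathbb R^{(d+1)\times n}$ *good* for $v\in\mathbb S$ if:

- (a) $5/4\le(Pv)_0\le7/4$, $\ |Pv|_\infty\le W-1/4$, and $|Pv|_1\ge d/4$;
- (b) $|Pw|_1\le1000(d+1)\sqrt n\,|w|$ for all $w$;
- (c) $|P(x-\lambda v)|_1>5ds\lambda$ for all $x\in X$ and $\lambda\ge0$.

**Lemma 4.3.** *There is an absolute constant $C_*\ge80$ such that the following holds. Let $X\in\mathfrak X(k,R)$, $0<s\le1/40$ and $\ell=\log(eR/s)$. If*
$$\operatorname{dist}(v,X)\ge\delta:=C_*\,\ell\,R^{k/d}s^{1-k/d},$$
*then a standard Gaussian matrix $P$ is good for $v$ with probability at least $1/100$.*

*Proof.* The first condition in (a) has probability at least $0.065$. Independently, coordinates $1,\dots,d$ of $Pv$ have $\ell_1$ norm at least $d/4$ with probability at least $0.3$, by the Paley–Zygmund inequality. One of them exceeds $W-1/4$ in absolute value with probability at most $0.05$. So (a) has probability at least $0.016$. Condition (b) fails with probability at most $0.001$, by Markov's inequality applied to the sum of the row norms.

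For (c), we first reduce to a net. For $i\ge0$, choose a $2^{1-i}s$-net $X_i\subseteq X$ of size at most $(2^iR/s)^k$. The set $X_{i+1}-X_i$ has at most $e^{4d(\ell+i)}$ elements. By Fact 2.1(1) and a union bound, with probability at least $0.999$,
$$|Pw|_1\le Cd\sqrt{\ell+i}\,|w|\qquad\text{for all }i\ge0\text{ and }w\in X_{i+1}-X_i,$$
and $|Pw|_1\le Cd\sqrt\ell$ for all $w\in X_0\cup\{v\}$. For $x\in X$, let $x_i$ be a nearest point of $X_i$, so that $|x_{i+1}-x_i|\le3\cdot2^{-i}s$. Summing over $i$ gives
$$|P(x-x_0)|_1\le Cds\sqrt\ell,\qquad |Px|_1\le Cd\sqrt\ell.$$

Suppose these bounds and (a) hold, but (c) fails at $(x,\lambda)$. Since $5ds\le d/8$, we have $\lambda d/8\le|Px|_1$, and so $\lambda\le C\sqrt\ell$. Round $\lambda$ to the nearest multiple $\lambda'$ of $s$. Then
$$|P(x_0-\lambda'v)|_1\le(d+1)u,\qquad\text{where }u=Cs\sqrt\ell.\tag{4}$$

It remains to show that (4) is unlikely to hold for any pair $(x_0,\lambda')$. The $\ell_1$ ball of radius $(d+1)u$ in $\mathbb R^{d+1}$ has volume at most $(2eu)^{d+1}$. So for a fixed pair, (4) has probability at most $(3u/|x_0-\lambda'v|)^{d+1}$. By the triangle inequality,
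$$|\lambda'-1|\le|x_0-\lambda'v|,\qquad\delta\le|x_0-\lambda'v|+|\lambda'-1|.$$
Hence $|x_0-\lambda'v|\ge\max\{\delta/2,|\lambda'-1|\}$. Since $\delta\ge s$ and $d+1\ge2$, summing over all pairs gives at most
$$\Big(\frac Rs\Big)^k\cdot\frac{C\delta}s\Big(\frac{6u}\delta\Big)^{d+1}\le C\sqrt\ell\,\Big(\frac C{C_*\sqrt\ell}\Big)^d.$$
This is at most $0.001$ when $C_*$ is large. So $P$ is good with probability at least $0.016-0.003$. ∎

### 4.3 The Design

*Proof of Theorem 4.1.* The error is always at most $2$, so it suffices to bound it by $CL^3(\Phi+n/(mG))$. Let $T=\lceil1200nL\rceil$.

First suppose $G<T$, and use Gaussian operators. Apply Theorem 3.6 with $k'=k(2+\log R)$, $\varepsilon_0=1/3$ and $p=e^{-n}$. It gives $\operatorname{err}(X)\le CL^2(k+n/G)/m$. Since $\Gamma\le CL$, Lemma 3.4(1) gives $k/m\le C\sqrt L\,\Phi$, which finishes this case.

Now suppose $G\ge T$. Let $d$ attain the minimum in (1), and set $J=\lfloor(G/T)^{1/d}\rfloor$. Draw independent standard Gaussian matrices $P_1,\dots,P_T$. The operators are the products $QP_t$, with $Q$ ranging over the family in Lemma 4.2. There are $TJ^d\le G$ of them, and any remaining operators are zero.

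The width $s=2W/(qJ)$ satisfies
$$\frac1{mG^{1/k}}\le s\le16W\,\frac dm\Big(\frac TG\Big)^{1/d}\le CLs_d.$$
If $s>1/40$, then $\Phi\ge s_d\ge c/L$ and the claim is trivial. Otherwise Lemma 4.3 applies, with $\ell\le2L$ and $\delta\le CL^2\Phi$.

Let $\eta=s/(1000(d+1)\sqrt n)$. Choose an $\eta$-net inside $\{v\in\mathbb S:\operatorname{dist}(v,X)\ge\delta\}$ of size at most $(3/\eta)^n\le e^{11nL}$. Except with probability $e^{11nL-T/100}\le e^{-n}$, every net point has a good projection among the $P_t$.

Assume this event, and let $v'\in\mathbb S$ satisfy $\operatorname{dist}(v',X)\ge\delta$. Take a net point $v$ within distance $\eta$ of $v'$, and a projection $P$ that is good for $v$. By (b), $|Pv'-Pv|_1\le s$, so $Pv'\in Y$ by (a). Let $Q$ be the matrix that Lemma 4.2 assigns to $Pv'$.

If $v'\in\hat X$, then some $x\in X$ has the same pattern as $v'$ under $QP$. So $|Px-\lambda Pv'|_1\le4ds\lambda$ for some $\lambda\ge0$. This gives $|P(x-\lambda v)|_1\le5ds\lambda$, contradicting (c). Hence $\operatorname{err}(X)\le\delta$. ∎

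## 5 Lower Bounds for Arbitrary Designs

**Theorem 5.1.** *If $m\ge k+2$ and $n\ge Ck\log(mR)$ for a sufficiently large absolute constant $C$, then $\delta^*\ge c\Delta/L^3$.*

The bound $\delta^*\ge c\min\{1,n/(mG)\}$ follows from a standard count of cells (Appendix A.3). In this section we prove $\delta^*\ge c\varphi/L^3$. Together these imply the theorem.

### 5.1 Warm Up and Techniques Overview

For intuition only, take $k=1$ and $m=3$, and ignore logarithms. The covering condition allows $1/\delta$ segments of length $\delta$ inside one ball of radius $\delta$. Place them at random, and add one more point that is about $\delta$ away from all of them.

An operator with three rows sees a two-dimensional picture, in which the segments lie about $\delta^2$ apart. To isolate the extra point, it needs a cell of diameter $\delta^2$ around that point. The operator does not know where the point is, so this happens with probability about $\delta^4$. Locating the point takes about $n$ bits of information. So about $n/\delta^4$ operators are needed, as in Corollary 1.3.

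In general, cells can be thin in any number of directions and by unequal amounts. We handle all shapes at once through the singular values of a single matrix.

### 5.2 The Hard Distribution

**Parameters.** Fix $C_1=768e^{18}$ and $C_2=96eC_1$. Let $\Lambda=C_0L$, where $C_0$ is a sufficiently large absolute constant. Set
$$r=\frac\varphi\Lambda,\qquad\rho=\frac r{C_2\Lambda^{3/2}},\qquad\tau=\frac\rho{\sqrt\Lambda},\qquad N=\Big\lfloor\Big(\frac R{24\rho}\Big)^k\Big\rfloor.$$
By Lemma 3.4(1) and (3), for $C_0$ large we have
$$eR/r\le R/\rho\le e^\Lambda,\qquad mr\le k,\qquad N\ge\big(R/(48\rho)\big)^k.\tag{5}$$

**Coordinates.** For $\xi\in\mathbb R^{n-1}$, let $\pi(\xi)\in\mathbb S$ be the normalization of $(\sqrt n,\xi)$. The map $\pi$ is $n^{-1/2}$-Lipschitz. Conversely, if $|\xi|\le2\sqrt n$, then for every $\xi'$,
$$|\pi(\xi)-\pi(\xi')|\ge\min\Big\{\frac15,\ \frac{|\xi-\xi'|}{14\sqrt n}\Big\}.\tag{6}$$
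To see this, suppose the left side is below $1/5$. Then the first coordinates of $\pi(\xi)$ and $\pi(\xi')$ are at least $1/\sqrt5$ and $1/5$. Dividing each point by its first coordinate expands their distance by a factor of at most $6\sqrt5<14$.

**The set.** A *random flat* is $F=g_0+\operatorname{span}(g_1,\dots,g_k)$, where the $g_i$ are independent standard Gaussian vectors in $\mathbb R^{n-1}$. Draw standard Gaussian vectors $\xi,\zeta\in\mathbb R^{n-1}$ and random flats $F_1,\dots,F_N$, all independently. Let
$$o=\xi+\tau\zeta,\qquad\Sigma=\{w:\sqrt n/10\le|w|\le4\sqrt n\},$$
$$X_{\rm cloud}=\bigcup_{i=1}^N\pi\big(o+\rho(F_i\cap\Sigma)\big),\qquad X=X_{\rm cloud}\cup\{\pi(\xi)\}.$$
We will reveal $O=(o,F_1,\dots,F_N)$ to the estimator, so that only $\xi$ is unknown.

**Lemma 5.2.** *If $|\xi|,|\zeta|\le2\sqrt n$, then $X\in\mathfrak X(k,R)$ and $\operatorname{dist}(\pi(\xi),X_{\rm cloud})\ge\rho/280$.*

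*Proof.* The set $X$ lies within $4\rho$ of $\pi(o)$, so one ball covers it when $\varepsilon\ge4\rho$. For $\varepsilon<4\rho$, covering each piece separately gives
$$\mathcal N(X,\varepsilon)\le2N(12\rho/\varepsilon)^k\le(R/\varepsilon)^k.$$
Every point of $o+\rho\Sigma$ is at distance at least $(\rho/10-2\tau)\sqrt n\ge\rho\sqrt n/20$ from $\xi$. The second claim now follows from (6). ∎

### 5.3 Thin Cells Are Rare

Fix any operator $A$. The pattern of $\pi(\xi)$ consists of the signs of $m$ affine functions $f_i(\xi)=\langle a_i,\xi\rangle+b_i$. Let $B=B(\xi)$ be the matrix with rows $\rho a_i/f_i(\xi)$, with a zero row when $a_i=0$. It is defined almost surely. Since $f_i(\xi+\rho w)=f_i(\xi)(1+(Bw)_i)$,
$$Bw>-\mathbf 1\quad\Longrightarrow\quad\pi(\xi+\rho w)\text{ and }\pi(\xi)\text{ have the same pattern.}\tag{7}$$

Let $M=\sqrt\Lambda\,B$, and let $\sigma_1^2\ge\dots\ge\sigma_m^2$ be the eigenvalues of $MM^\top$. Writing $M_I$ for the rows indexed by $I$, define
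$$V_d=\sum_{|I|=d}\det(M_IM_I^\top)^{1/2},\qquad V_0=1.$$
Let $e_d$ be the $d$-th elementary symmetric polynomial. Expanding in principal minors gives
$$e_d(\sigma_1^2,\dots,\sigma_m^2)\le V_d^2,\qquad\det(\mathrm{Id}+M^\top M)^{1/2}\le\sum_{d\ge0}V_d.\tag{8}$$

The following estimate holds however the rows of $A$ are correlated.

**Lemma 5.3.** *Let $\beta=1-1/\Lambda$ and $\kappa=mr/(4e)$. For every $d$, $\ \mathbb E\,V_d^\beta\le\kappa^d/d!$.*

*Proof.* Fix a set $I$ of $d$ rows, labeled $1,\dots,d$. We may assume that $a_1,\dots,a_d$ are linearly independent, since otherwise the determinant vanishes. Let $h_i$ be the distance from $a_i$ to the span of its predecessors.

In the Gram–Schmidt basis, $\xi$ has independent standard Gaussian coordinates $z_1,\dots,z_d$. Moreover $f_i(\xi)=h_i(z_i+t_i)$, where $t_i$ depends only on $z_1,\dots,z_{i-1}$. Therefore
$$\det(M_IM_I^\top)^{1/2}=(\rho\sqrt\Lambda)^d\prod_i\frac{h_i}{|f_i(\xi)|}=(\rho\sqrt\Lambda)^d\prod_i\frac1{|z_i+t_i|}.$$
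For every fixed $t$,
$$\mathbb E|z_i+t|^{-\beta}\le1+\frac1{\sqrt{2\pi}}\int_{-1}^1|x|^{-\beta}dx\le2\Lambda.$$
Integrate out $z_d,\dots,z_1$ in that order, and use the subadditivity of $x\mapsto x^\beta$. This gives
$$\mathbb E\,V_d^\beta\le\binom md\big(2\Lambda(\rho\sqrt\Lambda)^\beta\big)^d.$$
By (5), $(\rho\sqrt\Lambda)^\beta\le e\rho\sqrt\Lambda$. Finally, $2em\rho\Lambda^{3/2}=2emr/C_2\le\kappa$. ∎

Define
$$\Psi=\max\Big\{1,\ \max_{k<d<m}(4^dV_d)^{1-k/d}\Big\}.$$
Call $\xi$ *thin* if $\Psi>(eR/r)^k$, or if at least $n/4$ of the $\sigma_i$ are at least $1$.

**Lemma 5.4.** *The probability that $\xi$ is thin is at most $3\Lambda^{-(k+1)}/\Gamma$.*

*Proof.* By (5), $(eR/r)^\beta\ge R/r$. For $k<d<m$, Markov's inequality and Lemma 5.3 give
$$\Pr\big[(4^dV_d)^{1-k/d}>(eR/r)^k\big]\le\Big(\frac{4e\kappa}d\Big)^d\Big(\frac rR\Big)^{\frac{kd}{d-k}}=\Big(\frac md\,r^{\frac d{d-k}}R^{-\frac k{d-k}}\Big)^d.$$
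Since $r\le R^{k/d}s_d^{1-k/d}/\Lambda$, the last expression is at most $(ms_d/(d\Lambda))^d=\Lambda^{-d}/\Gamma$. The sum over $d>k$ is at most $2\Lambda^{-(k+1)}/\Gamma$.

For the second condition, let $j=2\lfloor n/8\rfloor$. If at least $n/4$ of the $\sigma_i$ are at least $1$, then $j\le m$, and $V_j\ge1$ by (8). Our assumption on $n$ gives $j/2\ge\max\{2k,k\log(mR)\}$. Lemma 3.4(2) with $d=j/2$ then yields $m\Phi\le(ej/2)\Gamma^{-1/j}$. Hence
$$\Pr[V_j\ge1]\le(e\kappa/j)^j\le\Lambda^{-j}/\Gamma\le\Lambda^{-(k+1)}/\Gamma.\qquad∎$$

The cloud is centered at $o$ rather than $\xi$, so we also need to control this offset. Write $o=\xi+\rho\mu$, where $\mu=\zeta/\sqrt\Lambda$, and let
$$K_0=\{u:|Bu|_\infty\le1/4\}.$$
Call $(\xi,\zeta)$ *regular* if $\gamma(K_0)\ge e^{-4k\Lambda}$ and $\operatorname{dist}(\mu,K_0)\le5\sqrt k$. For a regular pair, we fix a decomposition $\mu=\mu'+\mu''$ with $|\mu'|\le5\sqrt k$ and $\mu''\in K_0$.

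**Lemma 5.5.** *The pair $(\xi,\zeta)$ is regular with probability at least $1-2e^{-k\Lambda}$.*

*Proof.* Multiply the standard Gaussian density by $\exp(-|Mu|^2/2)\le1$. The resulting measure has mass $\det(\mathrm{Id}+M^\top M)^{-1/2}$. After normalization, it is Gaussian with covariance $(\mathrm{Id}+M^\top M)^{-1}$.

Under this law, each coordinate of $Mu$ has variance at most $1$. So $K_0$ has probability at least $1-2me^{-\Lambda/32}\ge1/2$, and
$$\gamma(K_0)\ge\tfrac12\det(\mathrm{Id}+M^\top M)^{-1/2}.$$
By (5), (8) and Lemma 5.3,
$$\mathbb E\det(\mathrm{Id}+M^\top M)^{\beta/2}\le e^\kappa\le e^k.$$
Thus $\det(\mathrm{Id}+M^\top M)^{1/2}\le e^{3k\Lambda}$ except with probability $e^{-k\Lambda}$. In that case $\gamma(K_0)\ge e^{-4k\Lambda}$.

Given such a $\xi$, Fact 2.1(3) shows that $\operatorname{dist}(\zeta,K_0)^2\le20k\Lambda$ except with probability $e^{-k\Lambda}$. Since $K_0/\sqrt\Lambda\subseteq K_0$, this implies $\operatorname{dist}(\mu,K_0)^2\le20k$. ∎

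### 5.4 Cells That Are Not Thin Meet the Cloud

**Lemma 5.6.** *Fix a regular pair $(\xi,\zeta)$ with $\xi$ not thin. With probability at least $1-e^{-k\Lambda}$ over the flats, some point of $X_{\rm cloud}$ has the same pattern as $\pi(\xi)$.*

*Proof.* We bound the probability that a single flat $F$ supplies such a point.

*Step 1: a symmetric target.* Let $t=\max\{1,\sigma_m/\sqrt{m\Lambda}\}$. There is a vector $y$ with $By=(t-1)\mathbf 1$ and $|y|\le1$. If $t=1$, take $y=0$. Otherwise $B$ has full row rank, and its least singular value is $t\sqrt m$. Define
$$K=\{u:\ |Bu|_\infty\le t/2,\ \ \sqrt n/5\le|u|\le3\sqrt n\},\qquad h=y-\mu'.$$
Then $|h|\le6\sqrt k\le\sqrt n/10$. If $w=u+h$ with $u\in K$, then $w\in\Sigma$ and
$$B(w+\mu)=Bu+(t-1)\mathbf 1+B\mu''\ge(t/2-5/4)\mathbf 1>-\mathbf 1.$$
By (7), $\pi(o+\rho w)$ has the same pattern as $\pi(\xi)$. So it suffices that $F$ meets $K+h$.

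Conditionally on $g_1,\dots,g_k$, the set $K+\operatorname{span}(g_1,\dots,g_k)$ is symmetric. Applying Fact 2.1(2) to $g_0$ gives
$$\Pr[F\text{ meets }K+h]\ge e^{-18k}\Pr[F\text{ meets }K].\tag{9}$$

*Step 2: the flat removes the $k$ thinnest directions.* Let $U$ be spanned by the top $k$ eigenvectors of $M^\top M$. Almost surely, $F$ contains exactly one point $u=g_0+\sum_i\theta_ig_i$ in $U^\perp$.

The vector $(1,\theta)$ spans the kernel of a $k\times(k+1)$ standard Gaussian matrix, so it spans a uniformly random line. The event $|\theta|\le1$ holds whenever this line meets the cap of Euclidean radius $3/4$ around $(1,0,\dots,0)$. The unit sphere in $\mathbb R^{k+1}$ is covered by $4^{k+1}$ caps of this radius. Hence $\Pr[|\theta|\le1]\ge16^{-k}$.

Now $\theta$ depends only on the components of the $g_i$ in $U$. Given $\theta$ with $|\theta|\le1$, the point $u$ is therefore a centered Gaussian on $U^\perp$, with variance $\nu^2=1+|\theta|^2\in[1,2]$ in each direction. Multiply its density by $\exp(-|Mu|^2/(2\nu^2t^2))\le1$. The resulting measure has mass
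$$Z=\prod_{i=k+1}^m(1+\sigma_i^2/t^2)^{-1/2}.$$
After normalization, it is Gaussian on $U^\perp$ with covariance $\nu^2(\mathrm{Id}+M^\top M/t^2)^{-1}$. Under this law:

- Each coordinate of $Mu$ has variance at most $2t^2$. So $|Bu|_\infty>t/2$ with probability at most $2me^{-\Lambda/16}\le1/8$.
- We have $\mathbb E|u|^2\le2n$. So $|u|>3\sqrt n$ with probability at most $2/9$.
- Since $\xi$ is not thin, at least $n/2$ principal directions have variance at least $1/2$. As $n$ is large, $|u|<\sqrt n/5$ with probability at most $1/8$.

Thus $K$ has probability at least $1/2$ under the normalized law, and
$$\Pr[F\text{ meets }K]\ge16^{-k}Z/2.\tag{10}$$

*Step 3: comparing $Z$ with $\Psi$.* Partition the numbers $\sigma_1^2,\dots,\sigma_{m-1}^2$ into groups. Each number that is at least $1$ forms its own group. Combine the others greedily into groups with sums in $[1,2)$, leaving a remainder with sum less than $1$. Let $\lambda_1\ge\dots\ge\lambda_d\ge1$ be the group sums, where $0\le d<m$. Expanding their product and using (8) gives $\prod_j\lambda_j\le V_d^2$.

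Within group $j$, the product of the factors $1+\sigma_i^2$ is at most $e^2\lambda_j$. Within the remainder it is at most $e$. Also $\lambda_j\le2(1+\sigma_j^2)$, because $\lambda_j\ge2$ implies $\lambda_j=\sigma_j^2$. Dividing out the first $k$ factors, we get
$$\prod_{k<i<m}(1+\sigma_i^2)\le e^{2d+1}2^k\prod_{k<j\le d}\lambda_j.$$
The last product equals $1$ if $d\le k$. If $d>k$, it is at most $(\prod_j\lambda_j)^{1-k/d}\le V_d^{2(1-k/d)}$.

The remaining factor $1+\sigma_m^2/t^2$ is at most $2$ if $\sigma_m<1$. Otherwise $d=m-1$, and this factor is at most $1+m\Lambda$. In both cases it is at most $2^{d+1}\Lambda$. Since $2e^2\le16$, these bounds give
$$Z^{-1}\le3\cdot8^k\sqrt\Lambda\,\Psi.\tag{11}$$

*Step 4: all the flats.* By (9)–(11), one flat supplies a matching point with probability at least $1/(C_1^k\sqrt\Lambda\,\Psi)$. Using $\Psi\le(eR/r)^k$ and (5),
$$\frac N{C_1^k\sqrt\Lambda\,\Psi}\ge\frac{(2\Lambda^{3/2})^k}{\sqrt\Lambda}\ge k\Lambda.$$
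The flats are independent, so they all fail with probability at most $e^{-k\Lambda}$. ∎

### 5.5 The Information in the Pattern Sets

Fix operators $A_1,\dots,A_G$. Let $S_g=\bot$ if the pattern of $\pi(\xi)$ under $A_g$ already occurs on $X_{\rm cloud}$. Otherwise let $S_g$ be that pattern. The observed pattern sets are determined by $O$ and $S=(S_1,\dots,S_G)$.

**Lemma 5.7.** *We have $H(S\mid O)\le2+18n/\Lambda$.*

*Proof.* Fix $g$. Lemmas 5.4–5.6 give
$$\Pr[S_g\ne\bot]\le3\Lambda^{-(k+1)}/\Gamma+3e^{-k\Lambda}.$$
Let $q_o$ be the distribution of the pattern of $\pi(o+\rho w)$ for a fresh standard Gaussian vector $w$. Suppose $(\xi,\zeta)$ is regular. If $w+\mu'\in K_0$, then $|B(w+\mu)|_\infty\le1/2$. By (7) and Fact 2.1(2), $q_o$ therefore gives the pattern of $\pi(\xi)$ probability at least
$$\gamma(K_0-\mu')\ge e^{-25k/2}\gamma(K_0)\ge e^{-5k\Lambda}.$$

Define a distribution on the values of $S_g$ by
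$$q(\bot\mid O)=1-\frac1{2G},\qquad q(b\mid O)=\frac{q_o(b)+2^{-m}}{4G}\quad\text{for }b\in\{\pm1\}^m.$$
If $S_g=\bot$, then $\log(1/q(S_g\mid O))\le1/G$. Otherwise, since $\log(4G)\le k\Lambda$, this quantity is at most $6k\Lambda$ for a regular pair and at most $k\Lambda+m$ for any pair. Thus
$$H(S_g\mid O)\le\frac1G+6k\Lambda\Pr[S_g\ne\bot]+2me^{-k\Lambda}.$$
Sum over $g$, using $G/\Gamma\le n$, $\ k\Lambda^{-k}\le1/\Lambda$ and $mG\le e^{kL}$:
$$H(S\mid O)\le1+\frac{18n}\Lambda+20k\Lambda e^{kL-k\Lambda}\le2+\frac{18n}\Lambda.\qquad∎$$

*Proof of Theorem 5.1.* Let $\delta=\tau/200$, which is at least $c\varphi/L^3$. Suppose some design and estimator achieve error $\delta$ in the sense of Definition 3.3. Run them on the random set $X$.

The event $|\xi|,|\zeta|\le2\sqrt n$ has probability at least $0.99$, and on it $X\in\mathfrak X(k,R)$. By averaging, we can fix the operators and the estimator's randomness so that, with probability at least $0.49$, this event holds and the output $\tilde X$ is within Hausdorff distance $\delta$ of $X$.

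In that case Lemma 5.2 gives $\operatorname{dist}(\pi(\xi),X_{\rm cloud})>2\delta$. So $\tilde X$ contains a point farther than $\delta$ from $X_{\rm cloud}$, and every such point is within $\delta$ of $\pi(\xi)$. Selecting one defines a function $\hat x(O,S)$ with
$$\Pr\big[\,|\xi|\le2\sqrt n\ \text{ and }\ |\pi(\xi)-\hat x(O,S)|\le\delta\,\big]\ge0.49.\tag{12}$$

For a fixed $\hat x$, (6) shows that the vectors $\xi$ satisfying both conditions lie in a ball of radius $28\delta\sqrt n$. Given $O$, the vector $\xi$ is Gaussian with variance $\tau^2/(1+\tau^2)\ge\tau^2/2$ in each direction. Multiplying its maximum density by the volume of the ball bounds the conditional probability of the ball by
$$\Big(\frac{2e\cdot28^2\,\delta^2n}{(n-1)\tau^2}\Big)^{(n-1)/2}\le e^{-(n-1)}.$$
By Fact 2.2 and Lemma 5.7, the probability in (12) is at most $(3+18n/\Lambda)/(n-1)<0.1$. This is a contradiction, so $\delta^*\ge c\varphi/L^3$. ∎

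## 6 Bounds for Gaussian Operators

Theorems 3.6 and 5.1 show that Gaussian operators are optimal on the plateau, up to logarithmic factors. With few bits, they remain consistent but can be far from optimal.

**Proposition 6.1.** *Let the operators have i.i.d. standard Gaussian entries.*

1. *If $m\ge k+2$ and $X\in\mathfrak X(k,R)$, then $\operatorname{err}(X)\to0$ almost surely as $G\to\infty$.*
2. *Let $N=\lceil2^m\log(4G)\rceil$. If $n>N$, then some $X\in\mathfrak X(k,1)$ has $\operatorname{err}(X)\ge N^{-1/k}$ with probability at least $3/4$.*

For $m=2k+1$, part 2 gives error $\Omega((\log(4G))^{-1/k})$, whereas tiled projections give $\tilde O((n/G)^{1/(4k)})$.

*Proof.* For part 1, fix $\delta>0$ and $v\in\mathbb S$ with $\operatorname{dist}(v,X)\ge\delta$. Apply Lemma 4.3 with $d=k+1$ and $s$ sufficiently small to obtain a good $P$, and let $y=Pv$. Let $Q$ consist of the forms (3) for the cube centered at $(y_j/y_0)_{j\ge1}$. Then $QPv>0$. By (c) and the proof of Lemma 4.2, $QPx$ has a negative entry for every $x\in X$.

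Since $X$ is compact, both properties persist under small perturbations of $QP$ and $v$. Almost surely, the first $k+2$ rows of some operator form such a perturbation of $QP$. That operator excludes a fixed neighborhood of $v$ from $\hat X$. Finitely many of these neighborhoods cover $\{v\in\mathbb S:\operatorname{dist}(v,X)\ge\delta\}$, so eventually $\operatorname{err}(X)\le\delta$.

For part 2, take orthonormal vectors $v,w_1,\dots,w_N$. Let $x_i=v\cos\alpha+w_i\sin\alpha$, with $\alpha\in(0,\pi/3]$ chosen so that $|x_i-v|=N^{-1/k}$. The set $X=\{x_1,\dots,x_N\}$ is covered by one ball when $\varepsilon\ge N^{-1/k}$, and by $N\le\varepsilon^{-k}$ balls otherwise. So $X\in\mathfrak X(k,1)$.

If $w_i$ has the same pattern as $v$ under $A_g$, then so does $x_i$. Given $A_gv$, these $N$ events are independent, and each has probability $2^{-m}$. Hence $\Pr[v\notin\hat X]\le G\exp(-N2^{-m})\le1/4$. ∎

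## A Proofs from Sections 3 and 5

### A.1 Proof of Lemma 3.4

The $d$-th term in the minimum (1) is
$$\Phi_d=\frac dm\Big(\frac{mR}d\Big)^{k/d}\Gamma^{-(d-k)/d^2}.$$

For part 1, $s_d\le1\le R$ gives $\Phi_d\ge s_d\ge(k/m)\Gamma^{-1/(k+1)}$. Hence $R/\varphi\le RmG^{1/k}\le e^L$.

For part 2, $m\ge3$ implies $d>k$, and the assumption on $d$ gives $(mR)^{k/d}\le e$.

For part 3, let $d=\lceil k\log(mR)\rceil\le2kL$. If $d<m$, then part 2 gives $m\Phi\le ed\le6kL$. Otherwise $m\varphi\le m\le d$.

For part 4, $\Gamma^{-(d-k)/d^2}\ge\Gamma^{-1/d}\ge(mR/k)^{-k/d}$. So $\Phi_d\ge(d/m)(k/d)^{k/d}\ge k/m$. ∎

### A.2 Proof of Proposition 3.5

Let $X=E\cap\mathbb S$, where $E$ is a uniformly random subspace of dimension $k+1$. Packing balls of radius $\varepsilon/2$ into a spherical shell in $E$ gives
$$\mathcal N(X,\varepsilon)\le2(k+1)(1+2/\varepsilon)^k\le(12/\varepsilon)^k.$$

Fix the operators. Each has rank at most $k+1$, so almost surely $A_gE$ is the whole range of $A_g$. Also, almost surely, $E$ meets the kernel of $A_g$ nontrivially exactly when the rank is less than $k+1$. The pattern sets are therefore almost surely constant, and the estimator's output is independent of $E$.

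Let $u$ be a point of the output. If the Hausdorff error is at most $1/2$, then the projection of $u$ onto $E$ has squared norm at least $3/4$. By Markov's inequality, this has probability at most $4(k+1)/(3n)<1/2$. ∎

### A.3 The Bound $\delta^*\ge c\min\{1,n/(mG)\}$

This is the cell-counting argument of [JLBB13, TJ23]. Let $X=\{x\}$, with $x$ uniform on $\mathbb S$. Fix the operators and the estimator's randomness. Their $mG$ rows divide the sphere into at most
$$2\Big(\frac{e\max\{mG,n\}}{n-1}\Big)^{n-1}$$
cells of positive measure [Cov65].

The output is constant on each cell. So the points of a cell on which the estimator succeeds lie in a cap of Euclidean radius $\delta$. For $\delta\le1$, this cap has measure at most $\delta^{n-1}/2$. The success probability is therefore at most
$$\Big(\frac{e\delta\max\{mG,n\}}{n-1}\Big)^{n-1}.$$
This is below $1/2$ when $\delta=c\min\{1,n/(mG)\}$ and $c$ is small. ∎
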